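# A sharp smoothness threshold for corrected Dirichlet mixture posteriors in causal mediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects can be estimated by fitting an enriched Dirichlet process mixture (EDPM) and adding a one-step correction to each posterior draw. We determine how much such a correction can achieve. We study randomized trials with a post-treatment confounder whose law depends on $d$ continuous covariates through a function of Hölder smoothness $s$. Under the usual conjugate prior, the best rate attainable by any correction that is additive over subjects is $n^{-1/2}+n^{-2s/(2s+d+2)+o(1)}$. A Bernstein–von Mises theorem throughout this family is therefore possible when $s>d/2+1$ and impossible when $s<d/2+1$, whatever influence function is used. For the rate-adaptive mixture with a common bandwidth the threshold is $d/2$. The effects themselves are estimable at rate $n^{-1/2}$ as soon as $s\ge d/4$. The reason for the gap is that the mixture posterior is asymptotically unchanged, in total variation, by perturbations that are detectable from the data and move the effects by far more than $n^{-1/2}$.

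## 1 Introduction

A trial that shows a treatment to be effective leaves open which pathway carries the effect. Mediation analysis separates the total effect into a natural direct effect (NDE) and a natural indirect effect (NIE). When treatment changes a variable that confounds mediator and outcome, these effects can be identified by placing a Gaussian copula on the two potential values of that variable (Hong et al., 2023). Bae et al. (2024) estimate them by g-computation from an EDPM, a model introduced by Wade et al. (2014) and brought to causal inference by Roy et al. (2018).

A posterior that estimates a density well can still give invalid intervals for a functional (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). Yiu et al. (2025) proposed a general remedy, which adds a Bayesian bootstrap average of the influence function to each draw. Zhang and Daniels (2026) apply it to the EDPM for mediation. They state a Bernstein–von Mises (BvM) theorem under high-level conditions, and they argue for those conditions through a contraction rate $(\log n/n)^{1/3}$ that does not depend on the dimension. This raises the question of when the corrected EDPM posterior is actually valid.

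Existing results do not answer it. The theory of corrected posteriors gives sufficient conditions (Yiu et al., 2025; Schmidt and Wikle, 2026; Melnychuk et al., 2026). Canale and De Blasi (2017) obtain slower than minimax rates for location-scale mixtures, but these are upper bounds. Even a lower bound on the contraction rate would not settle the matter, because the correction reuses the sample. Minimax lower bounds for quadratic functionals only exclude $s<d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). The closest frequentist work concerns models without smoothness assumptions (Balakrishnan et al., 2023) or particular first-order estimators (McGrath and Mukherjee, 2022).

We prove a lower bound that holds for all additive corrections of the mixture posterior, and an upper bound with the same exponent. To our knowledge, no impossibility result for this class of procedures was known. The lower bound makes no assumption on the correcting function, and it exhibits failure at one fixed law.

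Section 2 gives the estimands and models. Section 3 defines the corrections, Section 4 states the results, and Section 5 discusses them. Proofs are in the supplementary material.

## 2 Causal Estimands, Identification, and Modeling Framework

### 2.1 Estimands and identification

We observe $n$ independent copies of $O=(X,C)$, where $X=(Y,M,V,Z)$. Here $Z$ is a binary treatment and $C\in\mathbb R^d$ holds the baseline covariates. The post-treatment confounder $V$, the mediator $M$ and the outcome $Y$ are real. The targets are
$$\mathrm{NDE}=E[Y_{1,M_0}-Y_{0,M_0}],\qquad \mathrm{NIE}=E[Y_{1,M_1}-Y_{1,M_0}].$$
Under Assumptions 1–5 of Zhang and Daniels (2026), $E[Y_{z,M_z}]=E\{E(Y\mid Z=z,C)\}$ and
$$E[Y_{1,M_0}]=E\iint E(Y\mid m,v,Z=1,C)\,dF(m\mid v',Z=0,C)\,dF_\rho(v,v'\mid C),\tag{1}$$
where $F_\rho$ joins the laws of $V$ in the two arms by a Gaussian copula with correlation $\rho$.

### 2.2 The mixture model

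The EDPM density is $p_G=\sum_k\sum_j\omega_k\omega_{j|k}\,f(\cdot\,;\theta_k,\psi_{kj})$, with kernel
$$f(o;\theta,\psi)=N(y;\mathbb M\beta^y,\tau_y^2)\,N(m;\mathbb V\beta^m,\tau_m^2)\,N(v;\mathbb X\beta^v,\tau_v^2)\,\pi^z(1-\pi)^{1-z}\prod_{q=1}^dN(c_q;\mu_q,\sigma_q^2).$$
The design vectors are $\mathbb X=(1,z,c)$, $\mathbb V=(1,v,z,c)$ and $\mathbb M=(1,m,v,z,c)$. The global atom $\theta$ holds the parameters for $Y$ and $M$, and the nested atom $\psi$ holds the rest.

The weights $(\omega_k)$ and $(\omega_{j|k})$ come from independent stick-breaking sequences with concentrations $\alpha^\theta$ and $\alpha_k$. Atoms are drawn independently of one another and of the weights. We write $G$ for the collection of all parameters and $\Pi$ for its prior.

In the base measure, different factors of the kernel have independent parameters. The probability $\pi$ is beta, and each $\tau^2$ is inverse gamma. Each $\beta$ is nondegenerate normal, either independent of its $\tau^2$ or with covariance proportional to it. Hyperparameters are arbitrary but fixed. We consider two specifications for the covariates.

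**Model A (cluster-specific variances).** Each $(\mu_q,\sigma_q^2)$ has the conjugate normal-inverse-gamma prior, as in Zhang and Daniels (2026). The concentration parameters have any prior, shared across clusters or not. Put $d_*=d+2$.

**Model B (common bandwidth).** All $\sigma_q$ in all clusters equal one inverse gamma variable $\sigma$, and the $\mu_q$ are normal and independent of it. This is the type of kernel used by Shen et al. (2013) and Yiu et al. (2025). The $\alpha_k$ equal one constant or are i.i.d. gamma, and $\alpha^\theta$ is a constant or an independent gamma variable. Put $d_*=d$.

### 2.3 A family of randomized trials

For $s>0$, let $\mathcal W_s$ be the set of functions $w$ on $\mathbb R^d$ that vanish outside $[0,1]^d$ and have Hölder norm $\|w\|_{C^s}\le1/4$. The norm dominates the supremum norm. Let $P_w$ be the law of $O$ when
$$C\sim N(0,I_d),\qquad Z\sim\mathrm{Bernoulli}(1/2),\qquad V=Z+\epsilon_1,$$
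$$M=(V-Z)/4+(1-Z)R+\epsilon_2,\qquad Y=RM+V+\epsilon_3 .$$
Here $R\in\{-1,1\}$ has $E(R\mid C)=w(C)$. The $\epsilon_i$ are standard normal, and $(C,R),Z,\epsilon_1,\epsilon_2,\epsilon_3$ are independent.

The variable $R$ only serves to describe the observed law. For any $\rho$, a causal model with this law and satisfying the identification assumptions is obtained by giving $V_0,V_1$ normal errors with correlation $\rho$ and generating $M$ and $Y$ from their conditional quantile functions with independent uniform variables.

We have $E(Y\mid m,v,Z=1,c)=w(c)m+v$ and $E(M\mid Z=0,c)=w(c)$. Also $E(Y\mid Z=z,c)=1$ in both arms. Thus (1) gives, for every $\rho$,
$$\mathrm{NDE}=-\mathrm{NIE}=\chi(w):=E\,w(C)^2 .\tag{2}$$
Every result below therefore applies to both effects.

Let $\nu_\pm$ be the density of $X$ given $R=\pm1$. Put $\nu=(\nu_++\nu_-)/2$, and let $p_C$ be the density of $C$. Then
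$$p_w(o)=p_C(c)\nu(x)\{1+w(c)\gamma(x)\},\qquad \gamma(x)=\frac{\nu_+-\nu_-}{\nu_++\nu_-}(x)=\tanh\{(1-z)(m-v/4)+m(y-v)\}.\tag{3}$$

## 3 Posterior Corrections

**Definition 3.1.** An *additive correction* is a sequence of random variables
$$\tilde\chi=\sum_{i=1}^nF_{n,i}(G,U,O_i),$$
where $G\sim\Pi(\cdot\mid O_{1:n})$, the auxiliary variable $U$ is independent of $(G,O_{1:n})$, and the $F_{n,i}$ are real measurable functions. The *corrected posterior* is the law of $\tilde\chi$ given the data.

The one-step posterior is the case $\tilde\chi=\sum_iW_i\varphi_G(O_i)$. Here $W\sim\mathrm{Dirichlet}(1,\dots,1)$, and $\varphi_G$ is the plug-in value plus the influence function at $p_G$. The definition also covers plain g-computation, trimmed influence functions, Monte Carlo integration, and a draw of $\rho$ from its prior. The functions $F_{n,i}$ may even use knowledge of the family (3) and of $s$.

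Write $\Pr_w$ for the joint law of $(O_{1:n},G,U)$ when the data come from $P_w$. We say that $\tilde\chi$ *contracts at rate $\delta_n$ at $w$* if $\Pr_w\{|\tilde\chi-\chi(w)|\le\delta_n\}\to1$.

It *satisfies a BvM theorem at $w$* if there is an estimator $\hat\chi_n$ such that $\sqrt n\{\hat\chi_n-\chi(w)\}$ has a centered normal limit, and the conditional law of $\sqrt n(\tilde\chi-\hat\chi_n)$ converges weakly to that limit in probability. We do not require efficiency. A BvM theorem implies contraction at rate $n^{-\kappa}$ for every $\kappa<1/2$.

## 4 Semiparametric Theory

### 4.1 Main theoretical result: the exact threshold

All results hold for both models. Set
$$\kappa_*=\frac{2s}{2s+d_*}.$$

**Theorem 4.1 (lower bound).** Let $\kappa>\kappa_*$, and let $\tilde\chi$ be any additive correction. Suppose it contracts at rate $n^{-\kappa}$ at every infinitely differentiable $w\in\mathcal W_s$. Then there is a fixed $w\in\mathcal W_s$ with
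$$\liminf_{n\to\infty}\ {\Pr}_w\{|\tilde\chi-\chi(w)|\le n^{-\kappa}\}=0 .$$
In particular, no additive correction contracts at rate $n^{-\kappa}$ at every point of $\mathcal W_s$.

Let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

**Theorem 4.2 (upper bound).** Suppose the functions $\varphi_G$ and $\varphi_w$ are uniformly bounded, $P_w\varphi_w=\chi(w)$, and
$$P_w(\varphi_G-\varphi_w)^2+|P_w\varphi_G-\chi(w)|\le K h^2(p_G,p_w)\tag{4}$$
for a constant $K$, all $G$ and all $w\in\mathcal W_s$. Then $\tilde\chi=\sum_iW_i\varphi_G(O_i)$ satisfies, for every $\kappa<\kappa_*$,
$$\sup_{w\in\mathcal W_s}{\Pr}_w\Big\{\Big|\tilde\chi-\sum_iW_i\varphi_w(O_i)\Big|>n^{-\kappa}\Big\}\to0 .$$
Such functions exist, with $\operatorname{Var}_w\varphi_w>0$ whenever $w\ne0$.

Since $\kappa_*>1/2$ exactly when $s>d_*/2$, we obtain the threshold.

**Corollary 4.3.**

(a) If $s>d_*/2$, some one-step correction satisfies a BvM theorem at every $w\in\mathcal W_s$. Its central credible intervals have asymptotically nominal coverage at every $w\neq0$.

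(b) If $s<d_*/2$, every additive correction violates the BvM theorem at some $w\in\mathcal W_s$. Suppose it satisfies the theorem at all infinitely differentiable $w\in\mathcal W_s$, and let $\kappa\in(\kappa_*,1/2)$. Then at some fixed $w\in\mathcal W_s$, along a subsequence, the probability that a 95% credible interval both covers the effect and is shorter than $n^{-\kappa}$ tends to zero.

Part (a) follows from Theorem 4.2 and the central limit theorem for the Bayesian bootstrap (Lo, 1987). For part (b), note that a covering interval of that length puts posterior mass $0.95$ within $n^{-\kappa}$ of the truth.

### 4.2 Perturbations that leave the posterior unchanged

Fix an infinitely differentiable $w\in\mathcal W_s$ with $\|w\|_{C^s}<1/4$. For $\eta>0$ put
$$\sigma_n=n^{-1/(2s+d_*)},\qquad T=\lceil n^\eta/\sigma_n\rceil,\qquad a=T^{-s}/\log n ,$$
with $\eta$ small enough that $T\le n$. Fix an integer $r>\max\{s,12(d+3)/\eta\}$. Let $b=\partial_1^r\cdots\partial_d^r\Phi$ for a nonzero $\Phi\in C_c^\infty((0,1)^d)$.

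Divide $[0,1]^d$ into $T^d$ congruent cells $Q$. Put $b_Q(c)=b\{T(c-c_Q)\}$, where $c_Q$ is the lower corner of $Q$. For $\xi\in[-1,1]^{T^d}$ define
$$g_\xi=\frac{a}{p_C}\sum_Q\xi_Qb_Q .$$
Then $\|g_\xi\|_{C^s}\to0$ uniformly in $\xi$, so $w+g_\xi\in\mathcal W_s$ for large $n$.

Given $O\sim P_{w+g_\xi}$, construct $O'$ as follows. Keep $X$. If $C$ lies in a cell $Q$, redraw it from $P_w(\cdot\mid X,C\in Q)$, and otherwise keep it. Because $\int b_Q=0$, the joint law of $X$ and the cell label does not depend on $\xi$. Hence $O'\sim P_w$. Do this independently for all subjects.

**Theorem 4.4.** Under this coupling,
$$\sup_\xi E\,\big\|\Pi(\cdot\mid O_{1:n})-\Pi(\cdot\mid O'_{1:n})\big\|_{\mathrm{TV}}\to0 .$$

For typical $\xi$, the natural effects under the two laws differ by an amount of order $a^2=n^{-\kappa_*-2s\eta+o(1)}$. The posterior does not register this difference. An additive correction can only respond linearly to $\xi$, whereas the effects respond quadratically. This yields Theorem 4.1.

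### 4.3 Discussion on the source of the loss

The loss does not come from a lack of information. We have $E\{\gamma(X)\mid C\}=w(C)\int\gamma^2\nu$, so $\chi$ is a quadratic functional of a regression function. Use the second-order U-statistic based on piecewise polynomials on about $n$ cubes (Laurent, 1996; Robins et al., 2008). It has bias $O(n^{-2s/d})$ and variance $O(1/n)$, so it is root-$n$ consistent for $s\ge d/4$.

| Procedure | Smoothness threshold | $d=2$ | $d=6$ |
|---|---|---|---|
| Best additive correction, Model A | $d/2+1$ | 2 | 4 |
| Best additive correction, Model B | $d/2$ | 1 | 3 |
| Second-order U-statistic (sufficient) | $d/4$ | 1/2 | 3/2 |

The values $d=2$ and $d=6$ are the numbers of continuous covariates in the simulation designs of Zhang and Daniels (2026). In Model A with small $\eta$, the information $na^2T^{-d}$ about each individual $\xi_Q$ tends to infinity. The prior cost of one narrow kernel exceeds the likelihood that the kernel could gain.

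## 5 Discussion

Additive post-processing cannot free inference on natural effects from the limitations of the mixture prior. With the conjugate EDPM, it needs one more derivative than with a common bandwidth. Below $d/2$ neither prior can be repaired in this way. One must change the prior or use a correction that is not additive, such as a U-statistic.

The negative result carries over to any model containing the family (3). The positive result is proved for that family and for bounded influence functions. We have not verified (4) for the unbounded influence function of (1) in the fully nonparametric model.

We treat the untruncated EDPM with fixed hyperparameters and complete data. The implementation of Zhang and Daniels (2026) is truncated and chooses hyperparameters from the data. Finally, the lower bound is a worst-case asymptotic statement, and it does not show that any particular trial analysis is wrong.

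## References

Adams, R. and Fournier, J. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Bae, W., Daniels, M. and Perri, M. (2024). A Bayesian nonparametric approach for causal mediation with a post-treatment confounder. *Biometrics* 80.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

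Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* 35.

Hong, G., Yang, F. and Qin, X. (2023). Posttreatment confounding in causal mediation studies. *Biometrics* 79.

Kleijn, B. and van der Vaart, A. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Lo, A. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* 15.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimal doubly robust estimation. arXiv:2212.14857.

Melnychuk, V., Javurek, E. and Feuerriegel, S. (2026). Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314.

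Ritov, Y. and Bickel, P. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Roy, J. et al. (2018). Bayesian nonparametric generative models for causal inference with missing at random covariates. *Biometrics* 74.

Schmidt, T. and Wikle, N. (2026). Calibrated Bayesian inference for stochastic intervention effects. arXiv:2608.02924.

Shen, W., Tokdar, S. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

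Wade, S., Dunson, D., Petrone, S. and Trippa, L. (2014). Improving prediction from Dirichlet process mixtures via enrichment. *J. Mach. Learn. Res.* 15.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B*; arXiv:2306.06059.

Zhang, Y. and Daniels, M. (2026). A case study of causal mediation using Bayesian nonparametrics and semiparametric corrections. arXiv:2606.20148.

# Supplementary Material

Throughout, $n$ is large, $\ell=\log n$ and $D=d+3$. The letter $K$ denotes a constant that may change between occurrences. Let $\mathcal B$ be the box on which all continuous coordinates lie in $[-\ell,\ell]$. Every $P_w$ gives its complement mass at most $e^{-\ell^2/K}$, so the whole sample lies in $\mathcal B$ with probability tending to one.

The *sharpness* $t$ of an atom or kernel is one plus the sum of the terms $(1+|\beta|)/\tau$ and $(1+|\mu_q|)/\sigma_q$ over its normal factors. In both models each term is bounded by a sum of products of a sub-Gaussian and a sub-exponential variable. Hence
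$$\Pi(t>u)\le K\exp(-u^{2/3}/K).\tag{5}$$

A kernel is proportional to the standard normal density of a vector $\Lambda(o)$ of $D$ affine forms whose coefficients are at most $t$. So $f\le t^De^{-|\Lambda|^2/2}$, and every derivative of order at most $r$ in the continuous coordinates satisfies
$$|\partial f|\le Kt^r(1+|\Lambda|)^rf\le Kt^{r+D}e^{-|\Lambda|^2/4}.\tag{6}$$

## A Proof of Theorem 4.4

Write $p_*=p_w$ and $p_\xi=p_{w+g_\xi}$. Then
$$p_\xi/p_*=1+g_\xi\gamma_*,\qquad \gamma_*=\gamma/(1+w\gamma),\qquad |g_\xi\gamma_*|\le1/2 .$$
The derivatives of $\gamma_*$ grow at most polynomially in $x$. Put $L_G=\prod_i(p_G/p_*)(O_i)$.

All bounds are uniform in $\xi$. Taking $\xi=0$ in Steps 1–4 gives the same bounds for the sample $O'_{1:n}$.

**Step 1 (the normalizing constant).** For each small $\zeta>0$, apply Lemma D.1 to $w$ with $\sigma=n^{-\zeta}$ and smoothness $1/\zeta$. It gives $\int L_G\,d\Pi\ge\exp(-\ell^Kn^{\zeta d_*})$ whenever the sample lies in $\mathcal B$. Letting $\zeta$ decrease slowly, we obtain a sequence $\lambda=n^{o(1)}$ with $\lambda\ge\ell^2$ such that
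$$\int L_G\,d\Pi\ge e^{-\lambda}\quad\text{for all samples in }\mathcal B.\tag{7}$$
Call a quantity *negligible* if it is $o_P(e^{-\lambda})$.

**Step 2 (one kernel).** Call a kernel or nested atom *narrow* if $\sigma_q<\sigma_n$ for all $q$. We claim that
$$\int_{\mathcal B}f\,p_\xi/p_*\le1+n^{-2}\tag{8}$$
in each of two cases:

(i) $f$ is not narrow;

(ii) $f$ is narrow, and $\xi_Q=0$ for all cells within supremum distance $\ell\sigma_n$ of its center $\mu$.

In case (ii), $f$ gives the support of $g_\xi$ mass at most $2de^{-\ell^2/2}$, which proves (8).

In case (i), condition on $Z$, so that $f$ is Gaussian. If $\int_{\mathcal B}f\le2/3$, then (8) follows from $p_\xi/p_*\le3/2$. Otherwise each coordinate has mean and standard deviation $O(\ell)$ under $f$, and it suffices to bound $|\int fg_\xi\gamma_*|$.

Choose $q$ with $\sigma_q\ge\sigma_n$. Under $f$ we can write $(Y,M,V)=\Gamma C+\epsilon$, with $\epsilon$ independent of $C$. The coordinates of $C$ are independent, so column $q$ of $\Gamma$ has norm at most $K\ell/\sigma_q$. With $f_C$ the marginal density of $C$,
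$$\int fg_\xi\gamma_*=a\int\sum_Q\xi_Qb_Q(c)\,\frac{f_C(c)\,E\gamma_*(\Gamma c+\epsilon,z,c)}{p_C(c)}\,dc .$$
The sum over $Q$ is $T^{-r}$ times the $r$th derivative in $c_q$ of a bounded smooth function supported in the unit cube. Integrate by parts $r$ times. A derivative of $f_C$ of order $j$ contributes $\sigma_q^{-j}$ times a Hermite polynomial in $(c_q-\mu_q)/\sigma_q$. Each derivative of $\gamma_*$ contributes at most $K(1+\ell/\sigma_q)$ times a polynomial in $x$. All the resulting moments are at most $\ell^K$. The integral is therefore at most $\ell^K(T\sigma_n)^{-r}\le\ell^Kn^{-\eta r}\le n^{-2}$ in absolute value.

**Step 3 (removing narrow kernels).** We construct a set $\mathcal G_0$, not depending on $\xi$, such that $\int_{\mathcal G_0^c}L_G\,d\Pi$ is negligible and
$$\int_{\mathcal B}p_G\,p_\xi/p_*\le1+1/n\qquad(G\in\mathcal G_0).\tag{9}$$
Inequality (9) lets $p_*$ act as the true density, as in the misspecification theory of Kleijn and van der Vaart (2006). We use the following consequence of Cauchy–Schwarz, valid for any statistic $J\ge0$:
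$$E_\xi\sqrt J\le(E_{\xi'}J)^{1/2}\Big(\int p_\xi^2/p_{\xi'}\Big)^{n/2}\le(E_{\xi'}J)^{1/2}\exp\big(Kna^2T^{-d}\,\#\{Q:\xi_Q\ne\xi'_Q\}\big).\tag{10}$$

*Model A.* Given the weights, nested atoms are narrow independently, each with probability $\pi_n\le\exp(-\sigma_n^{-2}/K)$. Call one *heavy* if $\omega_k\omega_{j|k}\ge n^{-3}$.

Let $\Omega$ be the total weight of the narrow atoms that are not heavy. Then $E_\Pi e^{n^3\Omega}\le e^{2n^3\pi_n}\le2$, so $\Pi(\Omega>1/n)\le2e^{-n^2}$. Since $E_\xi L_G\le(3/2)^n$, the integral of $L_G$ over this event is negligible.

Project the center of each heavy narrow atom onto the unit cube, and assign it one cell containing the projection. Let $A(G)$ be the set of assigned cells. There are at most $n^3$ heavy atoms, so
$$\Pi\{A(G)=A\}\le(n^3\pi_n)^{|A|}.$$
For nonempty $A$, put
$$J_A=1\{O_{1:n}\in\mathcal B^n\}\int_{A(G)=A,\ \Omega\le1/n}L_G\,d\Pi .$$
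Obtain $\xi'$ from $\xi$ by setting it to zero on all cells within distance $\ell\sigma_n$ of $A$. This changes at most $K|A|(\ell n^\eta)^d$ entries. By (8) applied with $\xi'$,
$$E_{\xi'}J_A\le(1+1/n)^n(n^3\pi_n)^{|A|}.$$
Because $n\sigma_n^{2s+d}=\sigma_n^{-2}$, the exponent in (10) is at most $K|A|\ell^dn^{-2s\eta}\sigma_n^{-2}=o(|A|\sigma_n^{-2})$. There are at most $n^{dj}$ sets $A$ of size $j$. Hence
$$E_\xi\Big(\sum_{A\ne\emptyset}J_A\Big)^{1/2}\le\sum_{A\neq\emptyset}E_\xi\sqrt{J_A}\le\exp(-\sigma_n^{-2}/K),$$
so $\sum_AJ_A$ is negligible. Take $\mathcal G_0=\{A(G)=\emptyset,\ \Omega\le1/n\}$. Then (9) follows from (8).

*Model B.* Take $\mathcal G_0=\{\sigma\ge\sigma_n\}$, so that (9) again follows from (8). Put $N=\lfloor\sigma_n^{-d}\ell^{-d-1}\rfloor$. Let $\mathcal E$ be the event that no union of $N$ axis-parallel cubes of side $2\ell\sigma_n$ contains half of the $C_i$.

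Inside $[-\ell,\ell]^d$, each such union is covered by $2^dN$ cubes from a fixed grid of the same mesh. There are $e^{o(n)}$ such covers, and each has $p_C$-mass at most $K/\ell$. Hoeffding's inequality gives $P_\xi^n(\mathcal E)\to1$.

Now suppose that $\sigma<\sigma_n$ and that $N$ kernels carry all but $n^{-3}$ of the weight. Under $p_G$, each $C_i$ misses the cubes centered at those kernels with probability at most $2n^{-3}$. So $P_G^n(\mathcal E)\le e^{-n}$. By Lemma D.2, the statistic $J=1_{\mathcal E}\int_{\sigma<\sigma_n}L_G\,d\Pi$ has expectation at most $\exp(-\sigma_n^{-d}/\ell^K)$ under $p_*$. Apply (10) with $\xi'=0$. Since $na^2\le n^{-2s\eta}\sigma_n^{-d}$, the statistic $J$ is negligible.

**Step 4 (smooth log-likelihoods).** Let $\mathcal G$ consist of those $G\in\mathcal G_0$ for which
$$\sum_{k,j}\omega_k\omega_{j|k}\,t_{kj}^{r+D}\,1\{t_{kj}>\lambda^3\}\le e^{-2\lambda},$$
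where $t_{kj}$ is the sharpness of kernel $(k,j)$. By (5) and Markov's inequality, this condition fails with prior probability at most $e^{-2\lambda}$. By (9) and Fubini's theorem, $\int_{\mathcal G_0\setminus\mathcal G}L_G\,d\Pi$ is negligible.

For $G\in\mathcal G$ put $\bar p_G=p_G+e^{-2\lambda}$ and $u_G=\log(\bar p_G/p_*)$. Apply (6), separating $|\Lambda|\le\lambda$ from $|\Lambda|>\lambda$ for the kernels with $t\le\lambda^3$. This gives $|\partial\bar p_G|\le\lambda^K\bar p_G$ for derivatives of order at most $r$. The function $\log p_*$ and its derivatives are bounded by $\ell^K$ on $\mathcal B$. Therefore
$$\sup_{G\in\mathcal G}\|u_G\|_{C^r(\mathcal B)}\le\lambda^K=n^{o(1)}.\tag{11}$$

Let $\bar L_G=\exp\sum_iu_G(O_i)$, so that $\bar L_G\ge L_G$. By (9),
$$E_\xi\big[(\bar L_G-L_G)1\{O_{1:n}\in\mathcal B^n\}\big]\le Kn\ell^De^{-2\lambda}.$$
Thus $\int_{\mathcal G}(\bar L_G-L_G)\,d\Pi$ is negligible. By (7), the posterior is within $o_P(1)$ in total variation of the probability measure proportional to $1_{\mathcal G}\bar L_G\,d\Pi$.

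**Step 5 (comparing the two samples).** Put $h_G^2=\int_{\mathcal B}(e^{u_G/2}-1)^2p_*$ and $\Delta_G=\{u_G(O)-u_G(O')\}1_{\mathcal B}(O)$. Note that $O\in\mathcal B$ exactly when $O'\in\mathcal B$. We claim that
$$|\Delta_G|\le\lambda^K/T,\qquad |E\Delta_G|\le n^{-2},\qquad E\Delta_G^2\le\lambda^KT^{-1}(h_G^2+1/n).\tag{12}$$

The first bound follows from (11). For the second,
$$E\Delta_G=a\int_{\mathcal B}u_G(o)\,\nu(x)\gamma(x)\sum_Q\xi_Qb_Q(c)\,do=O(\lambda^KT^{-r})$$
by integration by parts.

For the third, $p_\xi\le3p_*/2$, and $p_*(x,c)$ is comparable to $\nu(x)$ for $c$ in the unit cube. Let $\|\cdot\|$ be the $L^2$ norm for the measure $\nu(x)\,dx\,dc$ on $\mathcal B\cap\{c\in[0,1]^d\}$. The Poincaré inequality on each cell gives $E\Delta_G^2\le KT^{-2}\|\nabla_cu_G\|^2$. On the unit cube we have the interpolation inequality (Adams and Fournier, 2003, Theorem 5.2)
$$\|\nabla u\|_{L^2}\le K\big(\vartheta\|u\|_{L^2}+\vartheta^{1-r}\|u\|_{H^r}\big),\qquad\vartheta\ge1 .$$
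Use it for each $x$ with $\vartheta=T^{1/2}$. By (11), $|u_G|\le\lambda^K|e^{u_G/2}-1|$, so $\|u_G\|\le\lambda^Kh_G$. This proves (12).

A $C^r$ ball of radius $\lambda^K$ on $\mathcal B$ has supremum-norm entropy at most $K\ell^D(\lambda^K/\epsilon)^{D/r}$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By the choice of $r$, the class $\{u_G:G\in\mathcal G\}$ contains an $n^{-2}$-net with at most $\exp(T^{1/5})$ elements.

For each element, apply Bernstein's inequality to (12) at error probability $2\exp(-T^{1/4})$. Also apply Markov's inequality to $\prod_ie^{u_G(O_i')/2}1_{\mathcal B}(O_i')$, whose mean is at most $(1+1/n-h_G^2/2)^n$. Passing from the net to the whole class changes the sums and $nh_G^2$ by $O(1/n)$. With probability tending to one we obtain, for all $G\in\mathcal G$,
$$\Big|\sum_i\{u_G(O_i)-u_G(O_i')\}\Big|\le T^{-1/4}(1+nh_G^2)^{1/2},\qquad \sum_iu_G(O_i')\le-nh_G^2+3T^{1/4}.$$

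If $nh_G^2>10T^{1/4}$, then $\bar L_G\le\exp(-T^{1/4})$ for both samples, which is negligible. On the rest of $\mathcal G$, the two log-likelihoods differ by $O(T^{-1/8})$ uniformly. With Step 4 and (7), the total variation distance tends to zero in probability. It is bounded, so it also tends to zero in mean. ∎

## B Proof of Theorem 4.1

Choose $\eta$ in Section 4.2 so that $\kappa_*+2s\eta<\kappa$. Fix $w$ as in that section, and let the $\xi_Q$ be independent and uniform on $[-1,1]$. Random local perturbations are classical in functional estimation (Bickel and Ritov, 1988), where they are chosen to be undetectable. Here only the posterior has to miss them.

**Step 1 (the change in the effect).** By (2),
$$\chi(w+g_\xi)-\chi(w)=2a\sum_Q\xi_Q\int wb_Q+a^2\sum_Q\xi_Q^2\int b_Q^2/p_C .$$
The first term is $O(aT^{-r})=o(a^2)$. The second has mean $m_n\asymp a^2$ and variance $O(a^4T^{-d})$. Hence
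$$\{\chi(w+g_\xi)-\chi(w)\}/m_n\to1\ \text{ in probability},\qquad n^{-\kappa}=o(m_n).\tag{13}$$

**Step 2 (reduction to independent summands).** By Theorem 4.4, we may draw $G$ from $\Pi(\cdot\mid O'_{1:n})$ instead of $\Pi(\cdot\mid O_{1:n})$. This changes all probabilities by $o(1)$, both for random $\xi$ and for $\xi=0$.

The triple $\mathcal F=(O'_{1:n},G,U)$ now has a law that does not depend on $\xi$. Given $\mathcal F$ and $\xi$, the $O_i$ are independent with laws
$$(1+\xi_{Q(i)}\phi_i)\,d\mathsf P_i .$$
Here $Q(i)$ is the cell of subject $i$, and $\mathsf P_i=P_w(\cdot\mid X=X_i,C\in Q(i))$. The function $\phi_i=ab_{Q(i)}\gamma_*/p_C$ satisfies $|\phi_i|\le1/2$. For a subject outside the unit cube, $\mathsf P_i$ is a point mass and $\phi_i=0$.

Consequently $S=\{\tilde\chi-\chi(w)\}/m_n$ is conditionally a sum $\sum_iS_i(O_i)$ of independent terms, and the functions $S_i$ depend only on $\mathcal F$.

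**Step 3 (the correction is linear in $\xi$).** By hypothesis and (13), $S\to0$ in probability when $\xi=0$. So there is a sequence $\epsilon_n\to0$ such that, outside an $\mathcal F$-event of vanishing probability,
$$\Pr(|S|>\epsilon_n\mid\mathcal F,\xi=0)\le\epsilon_n .$$
Fix such an $\mathcal F$. Let $\mathrm{med}_i$ be a median of $S_i$ under $\mathsf P_i$, and put $\bar S_i=(S_i-\mathrm{med}_i)1\{|S_i-\mathrm{med}_i|\le1\}$. Lemma D.3 gives
$$\sum_i\int\min\{(S_i-\mathrm{med}_i)^2,1\}\,d\mathsf P_i\le K\epsilon_n .$$
The same bound holds for every $\xi$, because each density $1+\xi_{Q(i)}\phi_i$ is at most $3/2$. Thus truncation changes some term with probability $O(\epsilon_n)$, and $\sum_i\bar S_i$ has conditional variance $O(\epsilon_n)$. It follows that
$$S=\sum_i\Big(\mathrm{med}_i+\int\bar S_i\,d\mathsf P_i\Big)+\sum_Q\xi_QB_Q+o_P(1),\qquad B_Q=\sum_{i:Q(i)=Q}\int\bar S_i\phi_i\,d\mathsf P_i .$$
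The first sum and the $B_Q$ depend only on $\mathcal F$. Taking $\xi=0$ shows that the first sum is $o_P(1)$.

Given $\mathcal F$, the variable $\sum_Q\xi_QB_Q$ is either zero or has a symmetric log-concave density. Such a density is at most $1/(2x)$ at $x>0$. So the variable lies in $[1-\epsilon,1+\epsilon]$ with probability at most $2\epsilon$, for every $\epsilon\le1/2$. Comparing with (13),
$$\int{\Pr}_{w+g_\xi}\{|\tilde\chi-\chi(w+g_\xi)|\le2n^{-\kappa}\}\,d\Pr(\xi)\to0 .\tag{14}$$
In particular, the integrand tends to zero along some deterministic sequence $\xi_n$.

**Step 4 (a fixed law).** We add perturbations at widely separated scales, as in Ritov and Bickel (1990). Start with $w_1=0$ and $n_0=1$. Given an infinitely differentiable $w_j$ of norm below $1/4$, use (14) to choose $n_j>n_{j-1}$ and $w_{j+1}=w_j+g_\xi$ such that
$$\|w_{j+1}-w_j\|_{C^s}\le2^{-j-3}n_{j-1}^{-1-\kappa}$$
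and, at sample size $n_j$,
$${\Pr}_{w_{j+1}}\{|\tilde\chi-\chi(w_{j+1})|\le2n_j^{-\kappa}\}\le1/j .$$
Each $w_j$ is infinitely differentiable with norm at most $1/8$, so the construction continues.

The limit $w_\infty$ belongs to $\mathcal W_s$, and $\|w_\infty-w_{j+1}\|_\infty\le2^{-j}n_j^{-1-\kappa}$. By (3), samples of size $n_j$ from these two laws are within $2^{-j}$ in total variation. By (2), their effects differ by at most $n_j^{-\kappa}$. At sample size $n_j$, therefore,
$${\Pr}_{w_\infty}\{|\tilde\chi-\chi(w_\infty)|\le n_j^{-\kappa}\}\le1/j+2^{-j}.\qquad∎$$

## C Proof of Theorem 4.2

Put $\varepsilon_n=\sigma_n^s$, so that $\varepsilon_n^2=n^{-\kappa_*}$ and $n\varepsilon_n^2=\sigma_n^{-d_*}$. For a small $\eta>0$, let $N=\lceil n^{1+\eta}\varepsilon_n^2\rceil$ and $\bar\varepsilon=n^{2\eta}\varepsilon_n$. All bounds are uniform in $w\in\mathcal W_s$. Steps 1 and 2 follow the scheme of Ghosal et al. (2000).

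**Step 1 (the normalizing constant).** Take $p^\sharp$ from Lemma D.1 with $\sigma=\sigma_n$. Under $P_w$, the variable $1_{\mathcal B}\log(p^\sharp/p_w)$ has mean at least $-K\varepsilon_n^2$ and variance at most $K\varepsilon_n^2$. By Chebyshev's inequality and Lemma D.1,
$$\int\prod_i(p_G/p_w)(O_i)\,d\Pi\ge e^{-N}$$
with probability tending to one.

Call an event *rare* if it has probability $O(e^{-2N})$ under the Bayesian joint law, in which $G\sim\Pi$ and the data come from $p_G$. By Fubini's theorem, rare events have $\Pr_w$-probability tending to zero.

**Step 2 (contraction).** In Model A, call a global or nested atom *sharp* if $t>\ell^3$. By (5) this has probability at most $Ke^{-\ell^2/K}$. At most $2n^5$ atoms have weight at least $n^{-5}$, where the weight is $\omega_k$ or $\omega_k\omega_{j|k}$. By a union bound, outside a rare event fewer than $N$ of them are sharp and none has $t>n^3$. By the exponential bound used in Step 3 of Section A, outside a rare event the remaining sharp atoms have total weight at most $n^{-3}$.

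Off these events, $p_G$ is within $n^{-3}$ in $L^1$ of a sum of three kinds of terms:

- one mixture of kernels with no sharp atom;
- at most $N$ products of the $(Y,M)$ factor of a sharp global atom with a mixture of nested factors that are not sharp;
- at most $N$ single weighted kernels.

By (6), each of these mixtures has $C^r$ norm at most $\ell^K$ for any fixed $r$. For $r$ large, its supremum-norm entropy on $\mathcal B$ at radius $n^{-5}$ is at most $n^\eta$. The individually listed atoms have natural parameters $1/\tau,\beta/\tau,1/\sigma_q,\mu_q/\sigma_q,\pi$ bounded by $n^3$. The kernel is $n^K$-Lipschitz in these parameters on $\mathcal B$. So the densities $p_G$ have $L^1(\mathcal B)$ entropy at most $KNn^\eta$ at radius $n^{-2}$.

In Model B, Lemma D.2 and (5) show that, outside a rare event, $N\ell^3$ kernels with $t\le n^3$ carry all but $n^{-3}$ of the weight. The same entropy bound follows.

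Collapse $\mathcal B^c$ to one point. The squared Hellinger distance to $p_w$ before collapsing is at most three times its value afterwards, plus $3P_w(\mathcal B^c)$. We use the tests of Birgé and Le Cam (Ghosal et al., 2000, Section 7). If alternatives at Hellinger distance at least $\epsilon$ from $P_w$ are covered by $e^H$ balls of radius $\epsilon/4$, some test has type I error at most $e^{H-n\epsilon^2/K}$ and type II error at most $e^{-n\epsilon^2/K}$. Since $Nn^\eta=o(n\bar\varepsilon^2)$, Step 1 gives
$${\Pr}_w\{h(p_G,p_w)>\bar\varepsilon\}\to0 .$$

**Step 3 (the correction).** Let $h(p_G,p_w)\le\bar\varepsilon$ and $\Delta=\varphi_G-\varphi_w$. Boundedness and (4) give $P_G\Delta^2\le2P_w\Delta^2+K\bar\varepsilon^2\le K\bar\varepsilon^2$. By Cauchy–Schwarz, $|(P_G-P_w)\Delta|\le K\bar\varepsilon^2$. Hence $|P_G\Delta|\le K\bar\varepsilon^2$.

Let $\mathbb P_n$ be the empirical measure. Bernstein's inequality under $P_G^n$ shows that the event
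$$\big\{h(p_G,p_w)\le\bar\varepsilon,\ \ |\mathbb P_n\Delta|+\mathbb P_n\Delta^2>K\bar\varepsilon^2\big\}$$
is rare for $K$ large. Given $G$ and the data, $\sum_iW_i\Delta(O_i)$ has mean $\mathbb P_n\Delta$ and variance at most $\mathbb P_n\Delta^2/n$. It is therefore $O_P(\bar\varepsilon^2)=O_P(n^{-\kappa_*+4\eta})$. Choose $\eta<(\kappa_*-\kappa)/4$.

**Step 4 (a family satisfying (4)).** For $|u|\le1/4$ put
$$I(u)=\int\frac{\gamma^2\nu}{1+u\gamma},\qquad \Psi(u,x)=u^2+\frac{2u\,\gamma(x)}{I(u)\{1+u\gamma(x)\}} .$$
The function $\Psi$ is bounded and uniformly Lipschitz in $u$. Let $w_G(c)$ be $E_G\{\gamma(X)\mid C=c\}/I(0)$, clipped to $[-1/4,1/4]$. Set
$$\varphi_G(o)=\Psi(w_G(c),x),\qquad\varphi_w(o)=\Psi(w(c),x).$$

Since $\int\gamma\nu=0$, equation (3) gives $E_w\{\Psi(u,X)\mid C\}=u^2+2u\{w(C)-u\}$. Hence $P_w\varphi_w=\chi(w)$ and
$$P_w\varphi_G=\chi(w)-E\{w_G(C)-w(C)\}^2 .$$
The last expectation is at most $K$ times the $p_C$-average of the squared Hellinger distance between the two conditional laws of $X$. That average is at most $4h^2(p_G,p_w)$. This proves (4).

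Finally, $\operatorname{Var}_w(\varphi_w\mid C)=4w(C)^2/I\{w(C)\}$, so the variance is positive when $w\ne0$. ∎

## D Supplementary Lemmas

The first lemma adapts the approximation method of Kruijer et al. (2010) and the discretization of Ghosal and van der Vaart (2007).

**Lemma D.1.** Fix $s'>0$ and $\zeta>0$, and put $\sigma=n^{-\zeta}$. Suppose $|w|\le1/4$ and $\|w\|_{C^{s'}}\le K_0$. There is a density $p^\sharp$ with $\int_{\mathcal B^c}p^\sharp\le1/n$ and $|p^\sharp/p_w-1|\le K\sigma^{s'}$ on $\mathcal B$, such that
$$\Pi\{p_G\ge(1-3/n)p^\sharp\text{ on }\mathcal B\}\ge\exp(-\ell^K\sigma^{-d_*}).$$
The constants depend on $w$ only through $K_0$.

*Proof.* Let $\mathcal K$ be convolution with $N(0,\sigma^2I_d/(1-\sigma^2))$. Put $\tilde w=\sum_{i=0}^{j}(\mathrm{Id}-\mathcal K)^iw$ with $j=\lceil s'\rceil$. The operator $(\mathrm{Id}-\mathcal K)^{j+1}$ annihilates polynomials of degree at most $2j+1$. Taylor's theorem therefore gives $\|\mathcal K\tilde w-w\|_\infty\le K\sigma^{s'}$. Also $\|\tilde w-w\|_\infty\to0$.

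Let $H_\pm$ have density $\frac12[1\pm\tilde w\{\mu/(1-\sigma^2)\}]$ with respect to $N(0,(1-\sigma^2)I_d)$. These measures are positive. By Gaussian conditioning, their convolutions with $N(0,\sigma^2I_d)$ have densities $\frac12p_C(1\pm\mathcal K\tilde w)$.

Restrict $H_\pm$ to $[-\ell^2,\ell^2]^d$ and renormalize their total mass. Divide this set into cubes of side at most $\sigma$. By Carathéodory's theorem, each measure on each cube can be replaced by one with at most $\ell^K$ atoms and the same moments up to order $j_n=\lceil\ell^2\rceil$. By Taylor's theorem, the convolutions change by at most
$$K\sigma^{-d}\big(K^{j_n}/\sqrt{j_n!}+e^{-\ell^4/2}\big).$$
On $\mathcal B$, the ratio of this bound to $p_C$ is smaller than every power of $1/n$. Multiply the two new convolutions by $\nu_\pm$ and add them to obtain $p^\sharp$. Its $C$-marginal equals $p_C$ up to the same error, which gives the tail bound.

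The density $p^\sharp$ has the EDPM form, with two global atoms and $J\le\ell^K\sigma^{-d}$ nested atoms under each. Restrict the three relevant concentration parameters to a compact subset of $(0,\infty)$ with positive prior probability.

For a probability vector $(u_1,\dots,u_J)$, the first $J$ stick-breaking weights have density at least $\alpha^J(2n)^{-\alpha}$ on the cube
$$\prod_i\big[(1-1/n)u_i,\ (1-1/n)u_i+1/(2nJ)\big].$$
So, with probability at least $e^{-KJ\ell}$, all weights at both levels are at least $1-1/n$ times their targets.

If all atom parameters lie within $n^{-K}$ of their targets, each kernel is at least $1-1/n$ times its target on $\mathcal B$. In Model A this has probability at least $\exp(-KJ\ell^4/\sigma^2)$. In Model B it has probability at least $\exp(-KJ\ell^4-K/\sigma)$. ∎

**Lemma D.2.** In Model B, the prior probability that more than $N$ kernels are needed to carry weight $1-n^{-3}$ is at most $2\exp\{-N/(K\ell^2)\}$.

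*Proof.* Break each stick until the remainder is below $n^{-4}$. Given its concentration $\alpha$, the number of breaks is $1+\mathrm{Poisson}(4\alpha\ell)$. For constant or gamma $\alpha$, this number $J$ satisfies $Ee^{J/(K\ell)}\le2$.

Let $J_0$ be the global count and $J_1,J_2,\dots$ the nested counts. They are independent, so Jensen's inequality gives
$$E\exp\Big\{\sum_{k=1}^{J_0}J_k/(K\ell)^2\Big\}\le E\,2^{J_0/(K\ell)}\le2 .$$
Markov's inequality finishes the proof. ∎

The last lemma is a quantitative form of the classical criterion for degenerate convergence.

**Lemma D.3.** Let $S_1,\dots,S_n$ be independent with medians $\mathrm{med}_i$. If $\Pr(|\sum_iS_i|>\epsilon)\le\epsilon\le1/6$, then $\sum_iE\min\{(S_i-\mathrm{med}_i)^2,1\}\le K\epsilon$ for a universal constant $K$.

*Proof.* For $0\le u\le1$, the characteristic function of the sum has modulus at least $1-3\epsilon$ at $u$. With $S_i'$ an independent copy of $S_i$, this gives
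$$\sum_iE[1-\cos\{u(S_i-S_i')\}]\le-2\log(1-3\epsilon)\le K\epsilon .$$
Integrate over $u\in[0,1]$ and use $1-x^{-1}\sin x\ge\min(x^2,1)/K$. Then apply the symmetrization inequality $\Pr(|S_i-\mathrm{med}_i|>x)\le2\Pr(|S_i-S_i'|>x)$. ∎
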